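# Relay: Tight Worst-Case Bounds for Anytime Refitting with Linear Registers

Claude

*Autonomous unpublished manuscript*

## Abstract

The near-optimality guarantee for SpeedBoost is proved for a variant, SpeedBoost.OMP, that refits all weights after each stage and stores the output of every weak predictor. We determine how much of this memory is needed in the worst case. Our predictors evaluate weak predictors in a fixed order, may repeat evaluations at full cost, and keep $r$ linearly updated real registers. To retain any fixed fraction $\rho\in(0,1)$ of the loss reduction of SpeedBoost.OMP at every budget, the optimal slowdown is exactly $\min_{b>1}[b+1/(b^{r-1}-1)]$. This is 3 for two registers, while one register admits no finite slowdown. With no slowdown, equal costs and a smooth, strongly convex loss, $(2+o(1))\ln(1/\gamma)/\ln(1/\rho)$ registers are necessary and sufficient as the conditioning parameter $\gamma$ tends to 0. Neither bound depends on the size of the ensemble.

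## 1 Introduction

An anytime predictor has to keep some state for each example it is working on. When the examples are all the pixels of an image, or all the candidates in a ranking, this state can be as serious a constraint as running time. A boosted ensemble with fixed weights needs only one running sum. An ensemble whose weights change after every stage appears to need one number per stage.

Grubb and Bagnell [8] meet this choice in their work on SpeedBoost. Their case studies use fixed weights, but their theorem concerns SpeedBoost.OMP, which refits. They identify the need to keep and recombine all earlier outputs as the main drawback of that variant. We ask how far the drawback can be removed while keeping the variant's performance on every instance and at every budget.

We answer this for predictors with a fixed evaluation order and $r$ linearly updated real registers. Fix the fraction $\rho\in(0,1)$ of the loss reduction to be retained.

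- If the predictor may run slower by a constant factor, the best possible factor is
$$\sigma_r=\min_{b>1}\left[b+\frac1{b^{r-1}-1}\right]\quad(r\ge2),\qquad \sigma_1=\infty. \tag{1}$$
Thus $\sigma_2=3$, $\sigma_3\approx2.23$, $\sigma_4\approx1.92$, and $\sigma_r=1+(1+o(1))(\ln r)/r$. The upper bound allows arbitrary costs.
- If no slowdown is allowed and costs are equal, the required number of registers is $(2+o(1))\ln(1/\gamma)/\ln(1/\rho)$ as $\gamma\to0$. Here $\gamma$ is the conditioning parameter in Theorem 5.5 of [8].

Both lower bounds hold for least squares with unit costs.

The closest earlier work is by Hu, Grubb, Bagnell and Hebert [9]. Building on Das and Kempe [4], they strengthen the guarantee for greedy refitting. Elenberg et al. [6] give related bounds for general strongly convex losses. None of these papers limits prediction-time memory. Hu et al. also show that a slowdown of 4 is unavoidable against the best subset of each cost. Our benchmark is a nested sequence of subsets, so that lower bound does not apply.

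The classical way to make a computation interruptible is to restart it with doubling budgets, as in the contract schedules of Russell and Zilberstein [12] and their multiprocessor extensions [1]. Here doubling uses two registers and has slowdown 4. Our factor 3 comes from storing part of a future predictor, at a very small scale, in the register that holds the current output. This device resembles those of approximate bilinear computation [2], and it relies on high-precision arithmetic. Known memory lower bounds for regression [3, 13] concern training, a different resource from the one studied here.

Section 2 defines the model, Section 3 gives two algorithms, and Section 4 constructs two hard instances. Section 5 proves that the bounds match. It also gives a logarithmic lower bound in bits for nonlinear predictors with Gaussian inputs.

## 2 Bounded-Memory Prediction Framework

Let $\mathcal H$ be a finite set of weak predictors, scaled to unit norm, with costs $\tau(h)>0$ and positive definite Gram matrix $C$. For centered weak predictors, $C$ is the covariance matrix used in [8]. The loss $\mathcal R$ is $\lambda$-strongly convex and $\Lambda$-strongly smooth. We say the problem has *conditioning at least $\gamma$* if
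$$(\lambda/\Lambda)\,\lambda_{\min}(C)\ge\gamma .$$
The *gain* of a predictor is $z[f]=\mathcal R[0]-\mathcal R[f]$.

Given a sequence $g_1,\dots,g_N$ of distinct weak predictors, the *refitted predictor* of a prefix minimizes $\mathcal R$ over the span of that prefix. Let $Z(T)$ be its gain for the longest prefix of cost at most $T$.

SpeedBoost.OMP builds such a sequence as follows. The set $\mathcal H$ is divided into classes, and each class proposes its member with the largest absolute inner product with the current gradient. The proposal with the largest refitted improvement per unit cost is appended. We break ties by index.

**Definition 2.1.** An *$r$-register predictor* has $r$ real registers, initially zero. At step $t$ it evaluates a weak predictor on the input and pays its cost. It then replaces the registers by linear combinations of their old values and the new value. Its output $f_t$ is a linear combination of the registers. The evaluation order and all coefficients are fixed at training time, and weak predictors may be repeated.

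Write $f_{\langle T\rangle}$ for the last output available by time $T$, or zero if there is none. As in [8], forming linear combinations takes no time. SpeedBoost uses one register, and the direct implementation of SpeedBoost.OMP uses $N$.

**Definition 2.2.** For $\sigma\ge1$, a predictor *$(\rho,\sigma)$-tracks* a sequence if $z[f_{\langle\sigma T\rangle}]\ge\rho Z(T)$ for all $T\ge0$.

A tracking predictor inherits every guarantee on the gain of the sequence, up to the factors $\rho$ and $\sigma$.

Each output has a unique coefficient vector indexed by $\mathcal H$. Our register lower bounds use the following form of the standard rank bound for time-varying linear systems [5].

**Lemma 2.3.** *Suppose no member of $S\subseteq\mathcal H$ is evaluated in steps $s+1,\dots,t$. Then the coefficient vectors of $f_s,\dots,f_t$, restricted to $S$, span a space of dimension at most $r$.*

*Proof.* Each output is a linear combination of the $r$ registers after step $s$ and of weak predictors outside $S$. □

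## 3 Relay

Algorithm 1 passes the role of output register around a cycle. While a weak predictor $h$ is being evaluated, its coefficient in any register can be changed to any value by adding a multiple of $h(x)$. We call this *setting* the coefficient.

> **Algorithm 1** Relay
>
> **Given:** a sequence, $r=m+1\ge2$ registers, base $b>1$, scale $\delta>0$.
>
> For $j\in\mathbb Z$, let $P_j$ be the longest prefix of cost at most $b^j$. Let $D_j=P_j\setminus P_{j-1}$, and let $F_j=\sum_h\alpha_{j,h}h$ be the refitted predictor of $P_j$.
>
> **for** each phase $j$, from the first nonempty $P_j$ to the first complete one, **do**
>
> 1. Evaluate each $h\in D_j$. For $\ell=j,\dots,j+m$, set its coefficient in register $\ell\bmod r$ to $\delta^\ell\alpha_{\ell,h}$.
> 2. Evaluate each $h\in D_{j-r}\cup D_{j-r-m}\cup D_{j-r-2m}\cup\cdots$. Set its coefficients in the same way for $\ell=j,\dots,j+m-1$.
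>
> **Output** at any time: $\delta^{-\ell}$ times register $\ell\bmod r$, where $\ell$ is the last completed phase. Output zero if there is no such phase or if $z[F_\ell]=0$.

Without a slowdown, every repeated evaluation must displace another one. Algorithm 2 skips a small fraction of the sequence and reweights the rest. This is an instance of Maurey's sampling argument [10], and Reyzin [11] also uses sampling for budgeted prediction. The freed steps are spent on the beginning of the sequence, so that a register need not be opened long before it is due.

> **Algorithm 2** Relay.Skip
>
> **Given:** a unit-cost sequence with refitted predictors $\sum_{i\le k}\alpha_{k,i}g_i$, a power of two $W\ge2$, and $\rho_1\in(0,1)$.
>
> **Checkpoints.** The first is 1. The one after $k$ is the least $k'$ with $\rho_1Z(k')>Z(k)$.
>
> **Schedule.** For $2^a\ge W$, epoch $a$ consists of the steps in $(2^a,2^{a+1}]$. Split it into groups of $W$ consecutive steps, and mark one step in each group. An unmarked step $i$ evaluates $g_i$. The $i$-th marked step of each epoch also evaluates $g_i$. Stop after step $N$.
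>
> **Registers.** For a checkpoint $k\le2W$, let $s_k=0$. Otherwise let $s_k=2^a/W$, where $2^{a+1}<k\le2^{a+2}$. The register for $k$ accumulates:
> - $\alpha_{k,i}g_i$ for $i\le s_k$, from the marked steps of epoch $a$;
> - $\alpha_{k,i}g_i$ at steps $s_k<i\le\min(k,W)$;
> - $\frac W{W-1}\alpha_{k,i}g_i$ at unmarked steps $\max(s_k,W)<i\le k$.
>
> **Output** the register of the latest checkpoint reached. Clear and reuse the registers of earlier checkpoints.

The marks are chosen at training time, as described in Theorem 5.3.

## 4 Case Studies

Both hard instances are least squares problems, $\mathcal R[f]=\|y-f\|^2$, with unit costs. We describe them by vectors in $\mathbb R^N$. An isometric embedding into the mean-zero functions on $N+1$ examples turns these vectors into data.

The weak predictors come in blocks. The sum over a block equals a faint copy of part of the target plus a *mask*, which must be cancelled using earlier blocks.

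Split the coordinates into consecutive blocks $B_0,\dots,B_L$ of sizes $n_j>16L^2$, and let $\bar e_j=n_j^{-1/2}\sum_{i\in B_j}e_i$. For $j\ge1$, choose $\theta_j\in(0,1)$ and a unit vector $v_j$ supported on earlier blocks. In every block on which $v_j$ is nonzero, its entries must form consecutive pairs $(c,-c)$. Put $w_j=\sqrt{1-\theta_j^2}\,v_j$, with $\theta_0=1$ and $w_0=0$. Define
$$h_i=e_i+\frac{w_j-(1-\theta_j)\bar e_j}{\sqrt{n_j}}\quad(i\in B_j),\qquad y=\sum_{j=0}^L\sqrt{V_j}\,\bar e_j,$$
where
$$V_j=\beta_j^2n_j/\theta_j^2,\qquad\beta_j=2-j/L .$$
Each $h_i$ has unit norm.

For $f=\sum_i\alpha_ih_i$, write
$$a_j=\langle\alpha,\bar e_j\rangle,\qquad u_j=\bar e_j-w_j,\qquad E=\alpha-\sum_ja_ju_j .$$
Then $f=E+\sum_j\theta_ja_j\bar e_j$, and $E$ is orthogonal to every $\bar e_j$. Hence the $h_i$ are linearly independent, and
$$z[f]=\sum_{j=0}^L\left(2\beta_j\sqrt{n_j}\,a_j-\theta_j^2a_j^2\right)-\|E\|^2. \tag{2}$$

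**Lemma 4.1.** *For any division into classes, SpeedBoost.OMP selects $h_1,h_2,\dots,h_N$ in order. At time $t_j=n_0+\dots+n_j$ its gain is $Z_j=V_0+\dots+V_j$.*

*Proof.* The weak predictors of any initial run of blocks span the coordinates of those blocks. This gives the value of the gain.

Suppose the blocks before $B_j$ and the first $p<n_j$ members of $B_j$ have been selected. The restrictions of the $h_i$, $i\in B_j$, to the coordinates $B_j$ have Gram matrix $I-(1-\theta_j^2)\mathbf 1\mathbf 1^\top/n_j$. Each has inner product $\beta_j$ with $y$. Refitting therefore gives each selected member of $B_j$ the weight
$$\mu=\frac{\beta_j}{1-(1-\theta_j^2)p/n_j}\ge\beta_j .$$
Each unselected member of $B_j$ has inner product $\mu$ with the residual. All of them offer the same improvement, which is at least $\mu^2$.

The residual is constant on each block, except that $\mu$ is subtracted on the selected coordinates of $B_j$. For $\ell>j$, the vector $w_\ell$ has zero block sums, and its partial sums are at most 1 in absolute value. So a member of $B_\ell$ has absolute inner product with the residual at most
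$$\beta_\ell+\mu/\sqrt{n_\ell}<\mu\left(1-1/\sqrt{n_\ell}\right).$$
Here we used $\beta_\ell\le\beta_j-1/L$ and $n_\ell>16L^2$. Its distance from the current span is at least $\sqrt{1-1/n_\ell}$, so its improvement is less than $\mu^2$. The next member of $B_j$ is thus both proposed and selected. □

### 4.1 Nested Masks

In the first instance, each mask involves all earlier blocks. All blocks have the same even size $n$, and $\theta_j=\theta^j$ for a small $\theta>0$. Label the coordinates of each block by $\zeta=1,-1,2,-2,\dots,n/2,-n/2$. On the blocks before $B_j$, let $v_j$ be proportional to $\zeta^{2j-1}$.

As $\theta\to0$, the vector $u_j$ tends to $\hat u_j=\bar e_j-v_j$, where $v_0=0$. Define the *degree* of a nonzero combination $\sum_ja_j\hat u_j$ as the largest $j$ with $a_j\ne0$.

**Lemma 4.2.** *A combination of degree at least $k$ has fewer than $2L$ zero entries in $B_k$.*

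*Proof.* On $B_k$, the vector $\hat u_j$ is zero for $j<k$, a nonzero constant for $j=k$, and a nonzero multiple of $\zeta^{2j-1}$ for $j>k$. The combination is therefore a nonzero polynomial in $\zeta$ of degree below $2L$. □

### 4.2 A Shared Mask Block

In the second instance, all masks lie in $B_0$. Fix $q>1$ and take $L$ large. Label $B_0$ by the $n_0=2^L$ sign vectors $\varepsilon\in\{\pm1\}^L$, listed in opposite pairs. For $j\ge1$, let
$$v_j(\varepsilon)=\frac{\varepsilon_j}{\sqrt{n_0}},\qquad n_j=\lceil Lq^jn_0\rceil,\qquad\theta_j^2=\frac{n_0}{L^2n_j}.$$

**Lemma 4.3.** *This instance has conditioning at least $1/(6L^3q^L)$. If $S\subseteq B_0$ has size at least $11n_0/12$, then for all $c\in\mathbb R^L$,*
$$\Big\|\Big(\sum_jc_jv_j\Big)\Big|_S\Big\|^2\ge\tfrac12\|c\|^2 .$$

*Proof.* The $u_j$ are orthogonal, with squared norms at most 2. Hence $\|\alpha\|\le\|E\|+\sqrt2\|a\|$, and Cauchy–Schwarz gives $\|\alpha\|^2\le3\|f\|^2/\theta_L^2$. Since $\lambda=\Lambda$ and $\theta_L^2\ge1/(2L^3q^L)$, the first claim follows.

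The vector $\sum_jc_jv_j$ has squared norm $\|c\|^2$. By the fourth moment bound for Rademacher sums, the fourth powers of its entries sum to at most $3\|c\|^4/n_0$. By Cauchy–Schwarz, any $n_0/12$ entries carry at most half of its squared norm. □

## 5 Theoretical Analysis

We first analyze the algorithms, then prove a lower bound for each case study, and finally combine the results.

### 5.1 Guarantees for Relay

**Theorem 5.1.** *For every sequence, with arbitrary costs, every $r\ge2$ and every $\rho\in(0,1)$, Algorithm 1 with suitable $b$ and $\delta$ $(\rho,\sigma_r)$-tracks the sequence.*

*Proof.* Suppose $\ell$ is the last completed phase, and let $h\in D_j$ with $j\le\ell$. The first evaluation of $h$ sets its coefficients for the indices $j,\dots,j+m$. Each later evaluation sets the next $m$ indices, beginning with the index of its own phase. So the coefficient $\delta^\ell\alpha_{\ell,h}$ has been set. It is overwritten only when index $\ell+r$ is set, which happens in a phase numbered at least $\ell+r-(m-1)=\ell+2$.

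The only other terms in the output register come from $D_{\ell+1}$, and they have coefficients $\delta^{\ell+r}\alpha_{\ell+r,h}$. The scaled register is therefore $F_\ell+O(\delta^r)$. There are finitely many steps, so for small enough $\delta$ every output has gain at least $\rho z[F_\ell]$.

Let $b$ attain the minimum in (1). The phases up to $j+1$ have total cost at most
$$\tau(P_{j+1})+\sum_{i\ge1}\tau(P_{j-im})\le b^j\left(b+\frac1{b^m-1}\right)=\sigma_rb^j .$$
If $b^j<T\le b^{j+1}$, then $Z(T)\le z[F_{j+1}]$. By time $\sigma_rT$, either phase $j+1$ or the whole algorithm has finished. □

Algorithm 2 relies on the fact that greedy gains cannot grow too quickly. This follows from the usual greedy inequality [4, 6, 9].

**Lemma 5.2.** *With unit costs and conditioning at least $\gamma$, the SpeedBoost.OMP sequence satisfies $Z(k)\le\frac{2k}{\gamma t}Z(t)$ for integers $1\le t\le k\le N$.*

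*Proof.* After $s<t$ stages, let $\mu$ be the largest absolute inner product of a weak predictor with the gradient. Smoothness gives $Z(s+1)-Z(s)\ge\mu^2/(2\Lambda)$. Strong convexity gives $Z(k)-Z(s)\le k\mu^2/(2\lambda\lambda_{\min}(C))$. Hence
$$Z(k)-Z(t)\le(k/\gamma)\big(Z(s+1)-Z(s)\big).$$
Sum over $s=0,\dots,t-1$, and use $k/(\gamma t)\ge1$. □

**Theorem 5.3.** *Fix $\rho\in(0,1)$, and let $\gamma$ be sufficiently small. On every unit-cost problem with conditioning at least $\gamma$, Algorithm 2 with suitable parameters and marks $(\rho,1)$-tracks SpeedBoost.OMP using at most*
$$\frac{2\ln(1/\gamma)}{\ln(1/\rho)}+O_\rho\big(\ln\ln(1/\gamma)\big)$$
*registers.*

*Proof.* If $Z(1)=0$, all gains vanish by Lemma 5.2, so assume $Z(1)>0$. By the same lemma, an interval $[t,8Wt]$ with $t\ge1$ contains at most
$$Q=1+\frac{\ln(16W/\gamma)}{\ln(1/\rho_1)}$$
checkpoints. The register for $k$ receives nothing before step $k/(4W)$. After step $t$, registers are thus needed only for the current output and for checkpoints in $(t,4Wt]$. So $Q+1$ registers suffice.

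Choose the marks independently and uniformly. Fix a checkpoint $k$. Put $\phi_i=\alpha_{k,i}g_i$ for $s_k<i\le k$, and $\phi_i=0$ otherwise. The finished register differs from the refitted predictor by one term for each group $G$, namely
$$\frac W{W-1}\Big(\frac1W\sum_{i\in G}\phi_i-\phi_{\operatorname{mark}(G)}\Big).$$
These terms are independent and have mean zero. Each has second moment at most $\frac4W\sum_{i\in G}\|\phi_i\|^2$. Let $\Delta_{k,a}$ be their sum over epoch $a$. Strong convexity gives $Z(k)\ge\frac12\lambda\lambda_{\min}(C)\sum_i\alpha_{k,i}^2$, so
$$\mathbb E\left[\frac{\Lambda\|\Delta_{k,a}\|^2}{2Z(k)}\right]\le\frac4{\gamma W}. \tag{3}$$

Epoch $a$ contributes an error only if $2^a<k\le8W2^a$. It therefore affects at most $Q$ checkpoints. Fix its marks so that the sum of the ratios in (3) over those checkpoints is at most $4Q/(\gamma W)$.

Each checkpoint is affected by at most $\log_2(8W)$ epochs. Its total error lies in the span of $g_1,\dots,g_k$, which is orthogonal to the gradient at the refitted predictor. By smoothness and the triangle inequality, the register for $k$ has gain at least
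$$\left(1-\frac{4Q\log_2^2(8W)}{\gamma W}\right)Z(k). \tag{4}$$

Put $\eta=1/\ln(1/\gamma)$ and $\rho_1=\rho/(1-\eta)$. Let $W$ be the least power of two above $1/(\gamma\eta^5)$. Then $Q$ and $\log_2(8W)$ are $O_\rho(1/\eta)$, so (4) is at least $(1-\eta)Z(k)$ for small $\gamma$. The latest checkpoint $k\le t$ satisfies $Z(k)\ge\rho_1Z(t)$, which proves tracking. Substituting the parameters into $Q+1$ gives the register count. □

### 5.2 The Least Possible Slowdown

**Theorem 5.4.** *Let $r\ge1$, $\rho\in(0,1)$ and $1\le\sigma<\sigma_r$. For some instance of Section 4.1, no $r$-register predictor $(\rho,\sigma)$-tracks SpeedBoost.OMP.*

*Proof.* Fix $\sigma'$ with $\sigma<\sigma'<\sigma_r$. Take $L$ large in terms of $r$ and $\sigma'$, and then take an even $n>16L^2$ with $\sigma n/(n-2L)\le\sigma'$. Suppose a tracking predictor exists for every $\theta$. We consider the steps from $t_-=\lceil2\sigma n\rceil$ to $t_+=\lceil\sigma n(L+1)\rceil$. If a predictor stops earlier, we append evaluations that change nothing.

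*Step 1: passing to a limit.* For $t_-\le t\le t_+$, let $\kappa=\lfloor t/(\sigma n)\rfloor-1$, so that $1\le\kappa\le L$. By Lemma 4.1, $z[f_t]\ge\rho\theta^{-2\kappa}$. By (2), the vectors $a$ and $E$ of this output satisfy
$$\rho\theta^{-2\kappa}+\sum_j\theta^{2j}a_j^2+\|E\|^2\le4\sqrt{n(L+1)}\,\|a\| .$$
As $\theta\to0$, it follows that $E/\|a\|\to0$, and that $a_j/\|a\|\to0$ for $j<\kappa$.

Pass to a sequence $\theta\to0$ along which the first $t_+$ evaluations are fixed and $a/\|a\|$ converges for each $t$. The normalized coefficient vector $\alpha/\|a\|$ of $f_t$ then converges to a nonzero combination $\psi_t$ of the $\hat u_j$, with
$$\deg\psi_t\ge\lfloor t/(\sigma n)\rfloor-1. \tag{5}$$
The vector $\psi_t$ vanishes on weak predictors not evaluated by step $t$. Lemma 2.3 holds for the $\psi_t$, because rank cannot increase in a limit.

*Step 2: forced evaluations.* The function $d(t)=\min_{t\le t'\le t_+}\deg\psi_{t'}$ is nondecreasing. Let its values be $1\le k_0<\dots<k_J=L$, and let $T_j$ be the first time it equals $k_j$. Then $\deg\psi_{T_j}\ge k_j$, and $\deg\psi_{T_{j+1}-1}=k_j$ for $j<J$. By (5),
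$$T_0\le3\sigma n,\qquad T_{j+1}\le\sigma n(k_j+3). \tag{6}$$

Say that an interval of steps *covers* a block if it evaluates at least $n-2L$ of the block's members. We claim:

- **(a)** $[1,T_j]$ covers each of $B_1,\dots,B_{k_j}$.
- **(b)** If $j+r\le J$, then $(T_{j+1},T_{j+r}]$ covers each of $B_1,\dots,B_{k_j}$.

Claim (a) is Lemma 4.2 applied to $\psi_{T_j}$.

If (b) fails for some block, that block contains a set $S$ of $2L$ members not evaluated in steps $T_{j+1},\dots,T_{j+r}$. The $r+1$ vectors
$$\psi_{T_{j+1}-1},\ \psi_{T_{j+2}-1},\ \dots,\ \psi_{T_{j+r}-1},\ \psi_{T_{j+r}}$$
have distinct degrees, all at least $k_j$. Every nontrivial combination of them has degree at least $k_j$, so by Lemma 4.2 it is nonzero on $S$. This contradicts Lemma 2.3 and proves (b).

By (a) and (6), $k_0\le3\sigma'$ and $k_{j+1}\le4\sigma'k_j$. Hence $J\to\infty$ as $L\to\infty$. If $r=1$, the interval in (b) is empty, which is already a contradiction. From now on let $m=r-1\ge1$.

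*Step 3: counting.* Fix $j<J$. The intervals given by (b) for the nonnegative indices among $j-m,j-2m,\dots$ are disjoint and end by $T_{j+1}$.

Consider a block $B_k$ with $1\le k\le k_{j+1}$, and let $\ell$ be the least index with $k_\ell\ge k$. The block is covered by $[1,T_\ell]$. It is covered again by each of the above intervals whose index is at least $\ell$, and those all begin after $T_\ell$. Summing over blocks and using (6), we obtain
$$k_{j+1}+\sum_{1\le i\le j/m}k_{j-im}\le\sigma'(k_j+3). \tag{7}$$

*Step 4: averaging.* As in search problems [7], geometric sequences are extremal for (7). The sets
$$\Big\{b\ge1:\ b+\sum_{i=1}^Ib^{-im}\le\sigma'\Big\}$$
are compact and decrease with $I$. Their intersection is empty because $\sigma'<\sigma_r$. So we can fix $I$, independently of $L$, such that
$$\min_{b\ge1}\Big(b+\sum_{i=1}^Ib^{-im}\Big)>\sigma'. \tag{8}$$

Divide (7) by $k_j$ and average over $Im\le j<J$. Put $b=(k_J/k_0)^{1/J}$. Consecutive ratios $k_{j+1}/k_j$ lie in $[1,4\sigma']$. So for each shift $p\in\{1,-m,\dots,-Im\}$, telescoping shows that the geometric mean of $k_{j+p}/k_j$ is $(1+o(1))b^p$ as $J\to\infty$. The average of $1/k_j$ tends to zero because $k_j>j$. The inequality of arithmetic and geometric means now gives
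$$b+\sum_{i=1}^Ib^{-im}\le(1+o(1))\sigma' .$$
For large $L$ this contradicts (8). □

### 5.3 Memory without Slowdown

Fix $\rho\in(0,1)$ and $q>\rho^{-1/2}$, and take the instance of Section 4.2. In this subsection $L\to\infty$, and implied constants depend only on $\rho$ and $q$.

The next lemma places no restriction on memory. It shows that a predictor which keeps up with SpeedBoost.OMP needs a new combination of $B_0$ for every block, and has no time to evaluate $B_0$ twice.

**Lemma 5.5.** *Fix an evaluation order. For $j=1,\dots,L$, let $f^{(j)}$ be a linear combination, with coefficient vector $\alpha^{(j)}$, of the weak predictors evaluated by step $t_j$. Suppose $z[f^{(j)}]\ge\rho Z_j$ for all $j$. Then for large $L$:*

1. *$\langle f^{(j)},\bar e_j\rangle=\Omega(\sqrt{V_j})$, and every linear combination of the weak predictors evaluated by step $t_j$ has gain $O(V_j)$.*
2. *There is a lower triangular matrix $M$, with entries $O(1)$ and $|M_{jj}|=\Omega(1)$, such that*
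$$\Big\|\frac{\theta_j}{\sqrt{V_j}}\,\alpha^{(j)}\big|_{B_0}-\sum_{\ell=1}^jM_{j\ell}v_\ell\Big\|=O\big(q^{-j/2}/\sqrt L\big).$$
3. *Only $O(n_0/L)$ of the steps in $(t_1,t_L]$ evaluate members of $B_0$.*

*Proof.* Let $c=(\rho-q^{-2})/3$. Uniformly in $j\ge1$ we have $V_{j-1}\le(q^{-2}+o(1))V_j$. Hence for large $L$,
$$Z_{j-1}\le(\rho-2c)Z_j,\qquad Z_j=O(V_j).$$
Also $n_j\le\theta_j^2V_j=o(V_j)$.

Write (2) as $z[f]=\sum_{\ell=0}^L\Gamma_\ell-\|E|_{B_0}\|^2$. Here $\Gamma_\ell$ is the $\ell$-th summand of (2), less $\|E|_{B_\ell}\|^2$ when $\ell\ge1$. In all cases,
$$\Gamma_\ell\le V_\ell-\big(\theta_\ell a_\ell-\sqrt{V_\ell}\big)^2. \tag{9}$$

Suppose that $p_\ell$ members of $B_\ell$ have been evaluated, where $\ell\ge1$. If $p_\ell=0$, then $a_\ell=\Gamma_\ell=0$. If $0<p_\ell<n_\ell$, Cauchy–Schwarz gives $\|\alpha|_{B_\ell}\|^2\ge n_\ell a_\ell^2/p_\ell$. Since $\|E|_{B_\ell}\|^2=\|\alpha|_{B_\ell}\|^2-a_\ell^2$, we get
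$$\Gamma_\ell\le4\sqrt{n_\ell}\,|a_\ell|-\frac{n_\ell-p_\ell}{p_\ell}a_\ell^2\le\frac{4n_\ell p_\ell}{n_\ell-p_\ell}. \tag{10}$$

We show by induction on $j\ge1$ that at most $4n_0/(cL^2)$ members of $B_j$ are unevaluated at step $t_j$. By the inductive hypothesis, at most $n_j+2n_0=(1+o(1))n_j$ of the first $t_j$ steps fall outside $B_1,\dots,B_{j-1}$. So at step $t_j$,
$$\sum_{\ell>j}p_\ell=O(n_j),\qquad n_\ell-p_\ell\ge c'n_\ell\quad(\ell>j),$$
where $c'=(1-1/q)/2$. By (10), the positive parts of the $\Gamma_\ell$ with $\ell>j$ sum to $O(n_j)\le cZ_j$. By (9), the terms with $\ell<j$ sum to at most $Z_{j-1}$. Thus $f^{(j)}$ must have $\Gamma_j\ge cZ_j\ge cV_j$. By (10),
$$n_j-p_j\le\frac{4n_j^2}{cV_j}\le\frac{4n_0}{cL^2},$$
which completes the induction.

From $\Gamma_j\ge cV_j$ we get $\langle f^{(j)},\bar e_j\rangle=\theta_ja_j\ge\frac c2\sqrt{V_j}$. For any combination available at step $t_j$, the positive parts of all the $\Gamma_\ell$ sum to at most $2Z_j$. This proves part 1.

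Since $z[f^{(j)}]\ge0$, it also follows that $\|E|_{B_0}\|^2\le2Z_j$ and that every $\Gamma_\ell\ge-2Z_j$. For $\ell\le j$, (9) then gives $|a_\ell|=O(\sqrt{V_j}/\theta_\ell)$. For $\ell>j$ with $p_\ell>0$, put $A=|a_\ell|\sqrt{n_\ell/p_\ell}$. By (10), $c'A^2-4\sqrt{p_\ell}\,A\le2Z_j$, so $|a_\ell|\le A=O(\sqrt{V_j})$. Now
$$\alpha^{(j)}\big|_{B_0}=E|_{B_0}+a_0\bar e_0-\sum_{\ell\ge1}a_\ell w_\ell .$$
For $1\le\ell\le j$, set $M_{j\ell}=-\theta_ja_\ell\sqrt{1-\theta_\ell^2}/\sqrt{V_j}$. These entries satisfy the stated bounds because $\theta_j\le\theta_\ell$. After scaling, the remaining terms have total norm $O(L\theta_j)=O(q^{-j/2}/\sqrt L)$. This proves part 2.

Every entry of $v_1$ has magnitude $n_0^{-1/2}$. So part 2 with $j=1$ shows that all but $O(n_0/L)$ members of $B_0$ are evaluated by step $t_1$. Those evaluations, together with the ones forced in $B_1,\dots,B_L$, occupy all but $O(n_0/L)$ of the first $t_L$ steps. This proves part 3. □

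**Theorem 5.6.** *Any $r$-register predictor that $(\rho,1)$-tracks SpeedBoost.OMP on this instance has $r\ge(1-o(1))L$.*

*Proof.* Apply Lemma 5.5 to the outputs at steps $t_1,\dots,t_L$. Let $S$ be the set of members of $B_0$ not evaluated in $(t_1,t_L]$. By part 3 and Lemma 4.3, the map $c\mapsto(\sum_\ell c_\ell v_\ell)|_S$ has a linear left inverse of norm at most $\sqrt2$. Apply it to the vectors $\theta_j\alpha^{(j)}|_S/\sqrt{V_j}$. By Lemma 2.3 and part 2, the results are the rows of a matrix of rank at most $r$, whose $j$-th row is within $O(q^{-j/2})$ of the $j$-th row of $M$.

Delete the first $j_0=\lceil L^{2/3}\rceil$ rows and columns of $M$. This leaves a triangular matrix $M'$ of order $L'=L-j_0$, within operator norm $O(q^{-j_0/2})$ of a matrix of rank at most $r$. If $r\ge L'$ we are done. Otherwise $L'-r$ singular values of $M'$ are $O(q^{-j_0/2})$, and the rest are $O(L)$. Therefore
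$$\Omega(1)^{L'}\le|\det M'|\le O(L)^r\,O\big(q^{-j_0/2}\big)^{L'-r}.$$
Taking logarithms gives $(L'-r)j_0=O(L\ln L)$. Hence $r\ge L-O(L^{2/3})$. □

A single real number can encode any amount of data if nonlinear updates are allowed, so nonlinear memory must be measured in bits. A logarithmic lower bound still holds.

**Proposition 5.7.** *Realize the same instance with a standard Gaussian input $x\in\mathbb R^N$, weak predictors $\langle h_i,x\rangle$, target $\langle y,x\rangle$ and expected squared loss. Consider a predictor with a fixed evaluation order, a finite memory, and arbitrary measurable update and output rules. If it $(\rho,1)$-tracks SpeedBoost.OMP, its memory has $\Omega(L)$ bits.*

*Proof.* Let $f^{(j)}$ be the projection of the output $f_{t_j}$ onto the linear span of the weak predictors evaluated so far. Since the input is Gaussian, $f_{t_j}-f^{(j)}$ is orthogonal to every linear function. So projecting does not decrease the gain, and Lemma 5.5 applies to the $f^{(j)}$.

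As $z[f_{t_j}]\ge0$, we have
$$\tfrac14\|f_{t_j}\|^2\le z[f_{t_j}/2]\le z[f^{(j)}/2]=O(V_j).$$
By part 1, $f_{t_j}$ thus has correlation $\Omega(1)$ with $Y_j=\langle\bar e_j,x\rangle$. The $Y_j$ are independent standard Gaussians. By the Gaussian rate–distortion bound, the outputs have mutual information $\Omega(L)$ with $Y=(Y_1,\dots,Y_L)$.

Take $S$ as in the previous proof. The outputs are determined by the memory at step $t_1$ and the values of the weak predictors outside $S$. Those values depend on $Y$ only through the normalized block sums $\theta_jY_j+\langle w_j,x\rangle$. Given the coordinates in $B_0\setminus S$, the noise in these sums has covariance at least $I/4$, by Lemma 4.3. The Gaussian channel formula bounds their mutual information with $Y$ by $2\sum_{j\ge1}\theta_j^2=o(1)$. The memory must supply the remaining $\Omega(L)$. □

### 5.4 The Memory Cost of Refitting

Let $r^*(\rho,\sigma,\gamma)$ be the least $r$ such that, on every unit-cost problem with conditioning at least $\gamma$, some $r$-register predictor $(\rho,\sigma)$-tracks SpeedBoost.OMP.

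**Theorem 5.8 (Memory Cost of Refitting).** *Fix $\rho\in(0,1)$. For each $\sigma>1$ and all sufficiently small $\gamma$,*
$$r^*(\rho,\sigma,\gamma)=\min\{r:\sigma_r\le\sigma\}.$$
*For $\sigma=1$, as $\gamma\to0$,*
$$r^*(\rho,1,\gamma)=(2+o(1))\,\frac{\ln(1/\gamma)}{\ln(1/\rho)} .$$

*Proof.* The upper bounds are Theorems 5.1 and 5.3.

For the first lower bound, apply Theorem 5.4 with one register fewer than the stated minimum. The resulting instance has linearly independent weak predictors, so its conditioning is at least $\gamma$ for all small $\gamma$.

For the second, fix $q>\rho^{-1/2}$ and take the largest $L$ with $6L^3q^L\le1/\gamma$. Lemma 4.3 and Theorem 5.6 give $r^*\ge(1-o(1))\ln(1/\gamma)/\ln q$. Now let $q$ decrease to $\rho^{-1/2}$. □

Any fixed fraction of the gain of SpeedBoost.OMP below 1 can therefore be retained with a number of registers independent of the ensemble size. At full speed and with equal costs, the worst-case number grows logarithmically in $1/\gamma$. Any fixed slowdown removes that dependence, and (1) gives the exact exchange between time and registers.
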